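# Approximating the Chebyshev distance to ill-posedness of the intersection of semi-infinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the solution sets of two linear semi-infinite systems in $\mathbb R^n$ have a stably empty intersection, the distance to ill-posedness measures how far the data must move before the sets meet. We study how well this distance, in the Chebyshev norm, can be approximated in polynomial time. The systems considered have bounded coefficients that depend affinely on an index ranging over an explicitly given polyhedron. Assuming the randomized Exponential Time Hypothesis, we prove that no factor $n^{2/5-\varepsilon}$ can be attained. We also give a randomized algorithm with factor $O((n\kappa\log\langle\sigma\rangle)^{1/3})$, where $\langle\sigma\rangle$ is the input length and $\kappa\in[1,n+1]$ compares the Chebyshev and $\ell_1$ distances to ill-posedness. For every $0<\theta\le 1/5$, the resulting exponent $(1+\theta)/3$ is optimal, under the same hypothesis, on the systems with $\kappa\le n^\theta$. With no restriction on $\kappa$, the optimal exponent then lies between $2/5$ and the known value $1/2$.

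*MSC:* 90C34; 90C60; 68Q17; 52B55

*Keywords:* Semi-infinite programming; Distance to ill-posedness; Norm maximization; Hardness of approximation

## 1. Introduction

The constraints of an optimization model often come in blocks, each of which can be satisfied even though the whole system cannot. If the data are uncertain, one wants to know how large an error could account for this conflict. That quantity is the distance to ill-posedness, introduced by Renegar [19] and expressed geometrically for linear semi-infinite systems in [7]. Goberna, Larriqueta and Vera de Serio [12] applied it to the intersection of two solution sets and ended their paper with the question of its effective calculation. For a stably empty intersection, their formula requires an inequality description of a certain convex hull, together with the $2^{n+1}$ vertices of a cube. This paper asks what can be calculated in polynomial time from the constraints themselves.

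By polarity, the task is to maximize the $\ell_1$ norm over a convex set. The exact problem and its relatives are NP-hard [16,11,3]. The published inapproximability factors that we know of for norm maximization and quadratic programming over polytopes are subpolynomial [5,2]. On the positive side, Khot and Naor [15], improving on [6], obtained the factor $O(\sqrt{n/\log n})$ and proved it optimal for sets given by an oracle. Their theorem was recently extended from cubes to all zonotopes in [9]. Oracle lower bounds, however, do not apply to an algorithm that can read the constraints.

We consider a couple $\sigma=(y_0,z_0)$ of systems in $\mathbb R^n$,
$$y_0=\{a_t'x\le b_t,\ t\in T_1\},\qquad z_0=\{a_t'x\le b_t,\ t\in T_2\},$$
with solution sets $\mathcal F(y_0)$ and $\mathcal G(z_0)$. We call $\sigma$ *polyhedral* if each index set is a non-empty polyhedron given by rational inequalities, on which $t\mapsto(a_t,b_t)$ is a rational affine map with bounded image. Such blocks arise, for instance, when one inequality must hold for all the data in a polyhedral uncertainty set. The binary length of the description is denoted by $\langle\sigma\rangle$.

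The size of a perturbation is the supremum, over all indices, of the norm of the change in $(a_t,b_t)$. Let $\rho_\infty$ be the infimum of the sizes, in the Chebyshev norm, of the perturbations that make the intersection non-empty. Define $\rho_1$ in the same way with the $\ell_1$ norm. Then $\mathcal F\cap\mathcal G=\emptyset$ stably at $\sigma$ exactly when $\rho_\infty>0$, and in that case we put
$$\kappa:=(n+1)\frac{\rho_\infty}{\rho_1}\in[1,n+1].$$
The distance $\rho_1$ can be found by linear programming, so the difficulty lies in $\rho_\infty$.

A randomized algorithm *approximates $\rho_\infty$ within a factor $\Gamma$ on a class $\mathcal K$* if the following holds for every polyhedral $\sigma$ with $\rho_\infty>0$. With probability at least $3/4$, it returns a number $r\ge\rho_\infty$ which, when $\sigma\in\mathcal K$, also satisfies $r\le\Gamma\rho_\infty$. The *randomized Exponential Time Hypothesis* (rETH in brief; see [13,8]) asserts that, for some $c>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{cN})$.

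Our main result (Theorem 11) is that, under rETH and for $0<\theta\le1/5$, no polynomial-time algorithm attains the factor
$$n^{(1+\theta)/3-\varepsilon}(\log\langle\sigma\rangle)^{O(1)}$$
on the class $\kappa\le n^\theta$. Theorem 4 attains the exponent $(1+\theta)/3$, which is therefore optimal on this class. In particular, the unrestricted problem is hard to approximate within $n^{2/5-\varepsilon}$. We do not close the gap between $2/5$ and $1/2$, and our lower bound is not claimed for finite systems listed constraint by constraint.

Section 2 collects some preliminary facts, and Section 3 presents the algorithm. Section 4 contains the main construction: a sum of local functions that is large at every point, although its conditional expectations are very small in mean. In Section 5 this sum is attached to a linear relaxation of satisfiability. Section 6 derives the lower bound for systems.

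## 2. Preliminaries

We write $d=n+1$ and $[k]=\{1,\dots,k\}$. The canonical basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $h_P(g)=\sup_{w\in P}g'w$ is the support function of a set $P$. Finite sets carry the uniform distribution unless another one is specified. If $f$ is a function on a finite product $\Sigma^\Omega$ and $S\subset\Omega$, then $f^S$ is its conditional expectation given the coordinates in $S$.

Let $D\subset\mathbb R^d$ be the set of all the coefficient vectors $(a_t,b_t)$ of $\sigma$, and put
$$P(\sigma):=\{w\in\mathbb R^d\mid w_d\le0,\ w'u\le1\text{ for all }u\in D\}.$$
The next statement is the polar form of the distance formula in [7,12]. We include the proof because it shows how a point of $P(\sigma)$ yields a perturbation.

**Proposition 1.** *If $D$ is bounded, then*
$$\frac1{\rho_\infty}=\sup_{w\in P(\sigma)}\|w\|_1,\qquad \frac1{\rho_1}=\sup_{w\in P(\sigma)}\|w\|_\infty .$$

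**Proof.** Measure the perturbations in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Suppose that a perturbation of size at most $r>0$ admits a solution $x$. Then $w=(x,-1)$ satisfies $w'u\le r\|w\|_*$ on $D$, so $P(\sigma)$ contains a vector of dual norm $1/r$.

Conversely, let $0\ne w\in P(\sigma)$ and $r>1/\|w\|_*$. Choose a unit vector $u_0$ with $w'u_0=\|w\|_*$. Then
$$w'(u-ru_0)\le1-r\|w\|_*<0\qquad(u\in D).$$
Since $D$ is bounded, the left side stays negative when $w_d$ is decreased slightly. The resulting vector is a positive multiple of some $(x,-1)$, and $x$ solves the system translated by $-ru_0$. $\square$

If $\sigma$ is polyhedral, linear programming duality replaces the condition $w'u\le1$ on each block by finitely many linear constraints on $w$ and some multipliers. Hence we can write, in polynomial time,
$$P(\sigma)=\{Wz\mid Az\le b\},\tag{1}$$
where $A$ has $m\le\langle\sigma\rangle^{O(1)}$ rows.

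We use Hoeffding's inequality and the following form of Bernstein's inequality [4, Chapter 2]. If the $\zeta_i$ are independent and centered, $|\zeta_i|\le b$, and their variances add up to at most $w$, then
$$\Pr\Big(\sum_i\zeta_i>\sqrt{2wu}+bu\Big)\le e^{-u}\qquad(u>0).\tag{2}$$
In particular, if $\zeta_1,\dots,\zeta_\nu$ are independent, take values in $[0,b]$ and have means at most $\mu$, then
$$\Pr\Big(\sum_i\zeta_i>2\nu\mu+2bu\Big)\le e^{-u}.\tag{3}$$

## 3. Approximation of the distance to ill-posedness

The algorithm solves linear programs with random objectives and builds new objectives from their dual solutions. It rests on the duality identity behind Yannakakis' factorization theorem [22] and on a sampled version of the level-one inequality [17, Chapter 5]. Fawzi [10] combined such factorizations with Gaussian widths to obtain lower bounds on linear descriptions.

**Lemma 2.** *In time polynomial in $d$ and $m$ one can sample a symmetric multiset $\mathcal E\subset\{-1,1\}^d$ with $\mathbb E_{g\in\mathcal E}\,gg'=I$ which, with probability at least $3/4$, has the following property. Every $f:\mathcal E\to[0,m]$ with $\mathbb Ef\le1$ satisfies*
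$$\|\mathbb E\,f(g)g\|_2\le\ell:=\sqrt{2\ln(2m)}+2.$$

**Proof.** Take $d$ columns of a Hadamard matrix of order less than $2d$, multiply them by independent random signs, and list the rows and their negatives. Let $\mathcal E$ be the union of $s$ independent such lists. It is symmetric and $\mathbb E\,gg'=I$.

Put $\ell_0=\ell-2$ and $\Psi(u)=\mathbb E_{g\in\mathcal E}(g'u-\ell_0)_+$. For a fixed Euclidean unit vector $u$, this is an average of $s$ independent variables in $[0,\sqrt d]$. Each row is a uniform sign vector, so their mean is at most
$$\int_{\ell_0}^\infty e^{-x^2/2}\,dx\le\frac1{2m}.$$
By Hoeffding's inequality, $\Psi(u)>1/m$ has probability at most $\exp(-s/(2m^2d))$.

The function $\Psi$ is $1$-Lipschitz because $\mathbb E\,gg'=I$, and the sphere has a $(1/m)$-net with at most $(3m)^d$ points. For a polynomial value of $s$ we therefore have $\Psi\le2/m$ on the sphere with probability at least $3/4$. In that case
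$$\mathbb E\,f(g)g'u\le\ell_0+m\Psi(u)\le\ell$$
for every unit vector $u$. $\square$

**Lemma 3.** *Let $P\ni0$ be a polytope of the form (1), let $\mathcal E$ have the property in Lemma 2, and put $\beta=\max_{g\in\mathcal E}h_P(g)$. One can compute in polynomial time at most $m$ vectors $u_i$ such that*
$$P\subset\operatorname{conv}(\{0\}\cup\{\pm u_i\}),\qquad\|u_i\|_2\le8\beta\ell.$$

**Proof.** Let $s_i(z)=(b-Az)_i$. For each $g\in\mathcal E$, an optimal dual solution $\lambda(g)\ge0$ gives
$$h_P(g)-g'Wz=\sum_i\lambda_i(g)s_i(z).\tag{4}$$
For feasible $z$ the terms on the right are nonnegative. Their sum is at most $2\beta$, because $\mathcal E$ is symmetric.

Discard the indices for which $\lambda_i$ vanishes identically, and put
$$\mu_i=\mathbb E\lambda_i+\frac1m\max_g\lambda_i(g),\qquad u_i=\frac{8\beta}{\mu_i}\,\mathbb E\,\lambda_i(g)g.$$
Lemma 2, applied to $\lambda_i/\mu_i$, gives the bound on $\|u_i\|_2$. Moreover, $\sum_i\mu_is_i(z)\le4\beta$ for every feasible $z$.

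Choose a feasible $z^0$ with $Wz^0=0$. Subtract (4) at $z$ from (4) at $z^0$, multiply by $g$ and average. This gives
$$8\beta\,Wz=\sum_i\mu_i\big(s_i(z^0)-s_i(z)\big)u_i.$$
The absolute values of the coefficients add up to at most $8\beta$, which proves the inclusion when $\beta>0$. If $\beta=0$, then $P=\{0\}$. $\square$

**Theorem 4.** *There is a randomized polynomial-time algorithm which, given a polyhedral $\sigma$ with $\rho_\infty>0$, finds with probability at least $3/4$ a point $w\in P(\sigma)$ such that*
$$\rho_\infty\le\frac1{\|w\|_1}\le O\big((n\kappa\log\langle\sigma\rangle)^{1/3}\big)\,\rho_\infty .$$

**Proof.** Apply Lemmas 2 and 3 to $P=P(\sigma)$. A *truncation* of a vector is obtained by setting to zero the coordinates whose absolute value exceeds some threshold. Each vector has at most $d$ nonzero truncations.

Maximize over $P$ every objective in $\mathcal E$ and every objective $\pm\hat u/\|\hat u\|_\infty$, where $\hat u$ is a nonzero truncation of some $u_i$. Return the maximizer $w$ of largest $\ell_1$ norm. All the objectives lie in $[-1,1]^d$, so $\|w\|_1$ is at least each of the optimal values. In particular $\|w\|_1\ge\beta$.

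Put $R=1/\rho_\infty$ and $U=8\beta\ell$, and take $w^*\in P$ with $\|w^*\|_1=R$. By Lemma 3, some $u=u_i$ satisfies
$$|u'w^*|\ge\|w^*\|_2^2\ge R^2/d.$$
Let $\hat u$ be its truncation at $\gamma=2dU^2/(\rho_1R^2)$. Since $\|u-\hat u\|_1\le U^2/\gamma$ and $\|w^*\|_\infty\le1/\rho_1$, we have $|(u-\hat u)'w^*|\le R^2/(2d)$. Thus $\hat u\neq0$ and
$$\|w\|_1\ge\frac{|\hat u'w^*|}{\gamma}\ge\frac{\rho_1R^4}{256\,d^2\ell^2\beta^2}.$$
Together with $\|w\|_1\ge\beta$, this yields $(R/\|w\|_1)^3\le256\,\ell^2d\kappa$. Proposition 1 completes the proof. $\square$

**Remark 1.** Many reductions produce a polytope in $[-1,1]^d$ that contains a sign vector whenever a given formula is satisfiable. Then $\kappa=1$, so by Theorem 4 such reductions cannot establish an exponent above $1/3$. To go further, we use vectors with a few very large coordinates. These carry little of the $\ell_1$ norm, but after averaging they cancel the contribution of the small coordinates.

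## 4. Sums of local functions

The cancellation just described comes from the interplay between a point mass and the inner product bent function of Rothaus [20].

**Lemma 5.** *Let $Q\ge2$ be a power of two and let $L\ge1$ be an integer. There are a finite set $E$ with a distinguished element $*$, a set $J$ with $|J|\le LQ^2$, subsets $E_j\subset E$ containing $*$, and functions $Y_j:\{0,1\}^E\to\mathbb Q$, $j\in J$, with the following properties. Each $Y_j$ depends only on the coordinates in $E_j$, and $Y=\sum_jY_j$ satisfies:*

*(i) $1\le|Y|\le(2Q)^L$ and $|Y_j|\le(2Q)^L$ everywhere.*

*(ii) $\mathbb EY_j^2\le4^L$ and $\mathbb E|Y|\le2^{L+1}$.*

*(iii) $Y^S=0$ if $*\notin S$.*

*(iv) $\mathbb E|Y^S|\le(2/Q)^L$ if $S\subset E_j$ for some $j$.*

**Proof.** Let $Q=2^b$ and $G=\mathbb F_2^b\times\mathbb F_2^b$. Define on $G$ the functions
$$\xi=Q\,\mathbf 1_{\{0\}},\qquad\psi(u,v)=(-1)^{u\cdot v},\qquad Z=\xi-\psi.$$
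Every Fourier coefficient of $\xi$ equals $1/Q$. The coefficient of $\psi$ at the character indexed by $(u,v)$ is $(-1)^{u\cdot v}/Q$. Let $\Theta$ be the set of characters with $u\cdot v=0$, which includes the trivial one. Then
$$Z=\frac2Q\sum_{\chi\notin\Theta}\chi,\qquad2\xi-Z=\frac2Q\sum_{\chi\in\Theta}\chi.\tag{5}$$

Take $E=\{*\}\cup([L]\times G)$. For $r\in\{0,1\}^E$ put $z_l=\sum_{g\in G}r_{l,g}\,g$. The $z_l$ are independent and uniform in $G$. Define
$$Y=(-1)^{r_*}\Big(\prod_{l=1}^LZ(z_l)-\prod_{l=1}^L2\xi(z_l)\Big).$$
Telescoping and using (5), we obtain $Y=\sum_{j\in J}Y_j$, where $J=[L]\times\Theta$ and
$$Y_{l,\chi}=-(-1)^{r_*}\,\frac2Q\,\chi(z_l)\prod_{i<l}Z(z_i)\prod_{i>l}2\xi(z_i).$$
This function depends only on the coordinates in
$$E_{l,\chi}:=E\setminus(\{l\}\times\ker\chi).$$

We have $Z(0)=Q-1$, while $|Z|=1$ and $\xi=0$ away from $0$. This gives (i). Both $Z$ and $2\xi$ have second moment at most $4$, which gives (ii). The sign $(-1)^{r_*}$ gives (iii).

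For (iv), let $S\subset E_{l,\chi}$. Averaging over the coordinates in $\{l\}\times\ker\chi$ averages $Z(z_l)$ over a coset of $\ker\chi$. This annihilates every character other than $1$ and $\chi$, and by (5) neither of these occurs in $Z$. So the first product in $Y$ contributes nothing to $Y^S$. The second product is nonnegative and has mean $(2/Q)^L$. $\square$

Next we distribute many copies of $Y$ over a common set of variables, in the manner of replicated secret sharing [14]. The following lemma will show that knowing half of these variables reveals very few of the copies.

**Lemma 6.** *Let $C\ge2$ and $k\ge1$ be integers, and put $\delta=1/C$,*
$$\Omega_0=[C]^{J\times[k]},\qquad V_{j,a}=\{\omega\in\Omega_0\mid\omega(j,a)=1\}.$$
*Fix $S\subset\Omega_0$ with $|S|\le|\Omega_0|/2$. For $\iota\in[k]^J$ define*
$$\Delta(\iota)=\min_{\omega\notin S}\big|\{j\in J\mid\omega\notin V_{j,\iota(j)}\}\big|.$$
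*Then $\Pr(\Delta\ge1)\le p$ and $\Pr(\Delta\ge2)\le p^2$, where $p=6|J|^2/(\delta k)$.*

**Proof.** Put $U=\Omega_0\setminus S$. We examine the indices $j$ one at a time, maintaining a set $\Omega'$ that initially equals $\Omega_0$. At step $j$, call $a\in[k]$ *bad* if
$$|U\cap\Omega'\cap V_{j,a}|<\frac\delta2\,|U\cap\Omega'|.$$
If $\iota(j)$ is bad, we skip $j$. Otherwise we replace $\Omega'$ by $\Omega'\cap V_{j,\iota(j)}$, which reduces the density of $U$ in $\Omega'$ by a factor of at most two. This density is therefore at least $2^{-|J|}$ before each step, and it is positive at the end. Hence $\Delta(\iota)$ is at most the number of skipped indices.

Suppose that there are $b$ bad values at step $j$. Let $\zeta(\omega)$ count the bad values $a$ with $\omega\in V_{j,a}$. On $\Omega'$ this variable is binomial with parameters $b$ and $\delta$, whereas its mean on $U\cap\Omega'$ is at most $\delta b/2$. By Jensen's inequality,
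$$e^{-\delta b/2}\le\mathbb E\big(e^{-\zeta}\mid U\cap\Omega'\big)\le2^{|J|}\big(1-\delta(1-e^{-1})\big)^b\le2^{|J|}e^{-0.63\,\delta b}.$$
Thus $b\le6|J|/\delta$. Given the previous steps, $j$ is skipped with probability at most $6|J|/(\delta k)$. Summing over indices, and then over pairs of indices, gives the two estimates. $\square$

**Proposition 7.** *Let $\tau\in(0,1]$ and $\varepsilon\in(0,1/3]$ be rational, and let $\delta=1/C$ for an integer $C\ge2$. There are integers $k,M_1\ge2$ and a finite set $\Sigma$ such that the following holds for every integer $t\ge1$. Put*
$$K=k^t,\qquad F=K^{\tau+2\varepsilon},\qquad v=K^{-1+4\varepsilon},\qquad\eta=K^{-1-\tau+4\varepsilon}.$$
*In time $2^{O(t)}$ one can construct*

- *a set $\Omega$ with $|\Omega|=tM_1$;*
- *subsets $V_A\subset\Omega$, $A\in\mathcal A$, with $|V_A|=\delta|\Omega|$ and $|\mathcal A|\le K^{1+\varepsilon}$;*
- *a finite set $I$ and functions $f_{\iota,A}:\Sigma^\Omega\to\mathbb Q$, $\iota\in I$, each depending only on the coordinates in $V_A$.*

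*With $X_\iota=\sum_Af_{\iota,A}$, and with expectations taken over $I\times\Sigma^\Omega$, these satisfy:*

*(i) $1\le|X_\iota|\le F$ and $|f_{\iota,A}|\le F$ everywhere.*

*(ii) $\mathbb Ef_{\iota,A}^2\le v$ for every $A$.*

*(iii) $\mathbb E|X_\iota^S|\le\eta$ whenever $|S|<\varepsilon|\Omega|/2$.*

*Moreover, $k$, $k^\tau$, $k^\varepsilon$, $|I|$ and $|\Sigma|$ are powers of two.*

**Proof.** Apply Lemma 5 with $Q=2^{\lceil1/\varepsilon\rceil}$ and $L=\lceil\tau\log_Qk\rceil$, where $k$ is large and $k$, $k^\tau$, $k^\varepsilon$ are powers of two. Then
$$k^\tau\le Q^L\le Qk^\tau,\qquad2^L\le2k^\varepsilon,\qquad|J|=O(\log k).\tag{6}$$

We first treat $t=1$. Take $\Omega_0$ and $V_{j,a}$ from Lemma 6, and put $M_1=|\Omega_0|$, $\mathcal A=J\times[k]$, $I=[k]^J$ and $\Sigma=\{0,1\}^E$. For $\iota\in I$, $e\in E$ and $s\in\Sigma^{\Omega_0}$, define
$$B_e(\iota)=\bigcap_{j:\,e\in E_j}V_{j,\iota(j)},\qquad r_e=\sum_{\omega\in B_e(\iota)}s_\omega(e)\pmod2,$$
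where an intersection over no indices means $\Omega_0$. Each $B_e(\iota)$ contains the constant function $1$. Hence $r=(r_e)$ is uniform on $\{0,1\}^E$ for every $\iota$. Set
$$f_{\iota,(j,a)}(s)=\mathbf 1_{\{\iota(j)=a\}}\,Y_j(r).$$
This function depends only on the coordinates in $V_{j,a}$, and $X_\iota(s)=Y(r)$. For large $k$, Lemma 5 and (6) give (i) and the bound on $|\mathcal A|$. They also give (ii), since $\mathbb Ef_{\iota,A}^2\le4^L/k$.

Now condition on the coordinates in a set $S\subset\Omega_0$. The bits $r_e$ with $B_e(\iota)\subset S$ become known, and the other bits remain independent and uniform. For every $S$,
$$\mathbb E|X_\iota^S|\le2^{L+1}\le k^{2\varepsilon}.\tag{7}$$

Suppose that $|S|\le|\Omega_0|/2$. If $\Delta(\iota)=0$, then $B_*(\iota)\not\subset S$, so $X_\iota^S=0$ by Lemma 5(iii). If $\Delta(\iota)=1$, some $\omega\notin S$ lies in $V_{j,\iota(j)}$ for all indices $j$ except one, say $j_0$. This $\omega$ belongs to $B_e(\iota)$ for every $e\notin E_{j_0}$. So all the known bits are indexed by elements of $E_{j_0}$, and Lemma 5(iv) applies. By Lemma 6, (6) and $\tau\le1$, for large $k$,
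$$\mathbb E|X_\iota^S|\le p\,(2/Q)^L+p^2\,2^{L+1}\le k^{-1-\tau+2\varepsilon}.\tag{8}$$

For general $t$, let $\Omega=[t]\times\Omega_0$ and replace $I$ and $\mathcal A$ by their $t$th powers. Put
$$V_A=\bigcup_{u=1}^t\{u\}\times V_{A_u},\qquad f_{\iota,A}=\bigotimes_{u=1}^tf_{\iota_u,A_u}.$$
Then $X_\iota=\bigotimes_uX_{\iota_u}$, and (i) and (ii) follow by multiplication. If $|S|<\varepsilon|\Omega|/2$, then $S$ occupies more than half of fewer than $\varepsilon t$ copies of $\Omega_0$. Using (7) on those copies and (8) on the others, we get
$$\mathbb E|X_\iota^S|\le K^{2\varepsilon-(1+\tau)(1-\varepsilon)}\le\eta.\qquad\square$$

## 5. Linear relaxations of satisfiability

Throughout this section $\tau,\varepsilon,\delta$ are fixed as in Proposition 7, and implied constants may depend on them. Let $\Phi$ be a 3-CNF formula with $N$ variables and no repeated clauses, where $N$ is sufficiently large. Apply Proposition 7 with $t=\lceil N^{1/4}\rceil$, so that $N=K^{o(1)}$, and put
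$$M=|\Omega|,\qquad M_0=\lceil\varepsilon M/2\rceil,\qquad\nu=K^{3+2\tau},\qquad\lambda=\nu^{-5}.$$
Let $\mathbb F$ be the field whose order $q$ is the least power of two with
$$q\ge MN(2/\lambda)^{2M+2}.\tag{9}$$
Then $M=O(t)$ and $\log q=O(t^2)$. Put $B=\lceil N/(M_0\log_2q)\rceil$.

Identify $\Omega$ with a subset of $\mathbb F$. Let $\mathcal C\subset\mathbb F^\Omega$ be the Reed–Solomon code of the polynomials of degree less than $M_0$. Values prescribed at any $M_0$ positions extend to exactly one codeword.

Fix $M_0$ positions, and store a truth assignment in blocks $a_\omega\in\mathbb F^B$ at these positions, with each variable occupying a designated bit. Interpolating each of the $B$ components extends these blocks to $(a_\omega)_{\omega\in\Omega}$, the *encoding* of the assignment. For $\alpha\in\mathbb F$ define
$$H_\alpha(z)=\sum_{i=1}^Bz_i\alpha^{i-1}\qquad(z\in\mathbb F^B).$$
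By linearity, $(H_\alpha(a_\omega))_\omega\in\mathcal C$ for every encoding. Two distinct blocks have the same image under $H_\alpha$ for fewer than $B$ values of $\alpha$. This way of checking interleaved codewords is standard in proof systems (see, e.g., [1]). We combine it with local distributions in the style of Sherali and Adams [21].

Call $V\subset\Omega$ *admissible* if $|V|\le\delta M$. Let $\Pi$ be the polytope of the families $\pi=(\pi_{\alpha,V})$, indexed by $\alpha\in\mathbb F$ and admissible $V$, that satisfy the following conditions.

(a) Each $\pi_{\alpha,V}$ is a probability distribution on the pairs $(c,a)\in\mathcal C\times(\mathbb F^B)^V$ such that $H_\alpha(a_\omega)=c_\omega$ for all $\omega\in V$ and $a$ falsifies no clause whose variables are all stored in $V$.

(b) If $V'\subset V$, the marginal of $\pi_{\alpha,V}$ on $(c,a|_{V'})$ is $\pi_{\alpha,V'}$.

(c) The marginal $\pi_V$ of $\pi_{\alpha,V}$ on $a$ does not depend on $\alpha$.

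The number of variables is at most
$$q\,2^Mq^{M_0}q^{B\delta M}\le2^{2\delta N/\varepsilon+O(t^3)}=2^{2\delta N/\varepsilon+o(N)}.\tag{10}$$
The encoding of a satisfying assignment gives an element of $\Pi$ consisting of point masses.

For $\pi\in\Pi$, define the lists of frequent values
$$\Lambda_\omega=\{z\in\mathbb F^B\mid\pi_{\{\omega\}}(z)\ge\lambda\},$$
so that $|\Lambda_\omega|\le1/\lambda$. For $a\in(\mathbb F^B)^V$ write $S(a)=\{\omega\in V\mid a_\omega\in\Lambda_\omega\}$. The next lemma says that, for an unsatisfiable formula, the frequent values come from a single random partial assignment with a small domain.

**Lemma 8.** *Let $\Phi$ be unsatisfiable and let $\pi\in\Pi$. There are $\alpha\in\mathbb F$ and, for each $c\in\mathcal C$, a set $S_c\subset\Omega$ and a vector $z^c\in(\mathbb F^B)^{S_c}$ such that:*

*(i) Under $\pi_{\alpha,\emptyset}$, the probability that $|S_c|\ge M_0$ is at most $\lambda$.*

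*(ii) For every admissible $V$, with $\pi_{\alpha,V}$-probability at least $1-\lambda$, we have $S(a)=S_c\cap V$ and $a$ agrees with $z^c$ on this set.*

**Proof.** Let $a_\omega$ and $\tilde a_\omega$ be independent with law $\pi_{\{\omega\}}$, and put
$$\gamma_\alpha=\sum_\omega\Pr\big(a_\omega\ne\tilde a_\omega,\ H_\alpha(a_\omega)=H_\alpha(\tilde a_\omega)\big).$$
These laws do not depend on $\alpha$, by (c). So the average of $\gamma_\alpha$ over $\alpha$ is at most $MB/q$. By (9) we may fix $\alpha$ with $\gamma_\alpha\le(\lambda/2)^{2M+2}$.

We claim that
$$\pi_{\alpha,\emptyset}(c)^2\le\gamma_\alpha\qquad(c\in\mathcal C).\tag{11}$$
Fix $c$ of positive probability, and let $m_\omega$ be a most likely value of $a_\omega$ given $c$. The truth assignment stored in the blocks $m_\omega$ falsifies a clause. The variables of this clause are stored in a set $V$ of at most three positions, which is admissible. By (a), given $c$, the vector $a$ differs from $m|_V$ with probability one. Hence, by (b),
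$$1\le\sum_\omega\Pr(a_\omega\ne m_\omega\mid c)\le\sum_\omega\Big(1-\sum_z\Pr(a_\omega=z\mid c)^2\Big).$$
Multiply by $\pi_{\alpha,\emptyset}(c)^2$. The term for $\omega$ becomes the probability that two independent samples from $\pi_{\alpha,\{\omega\}}$ both have codeword $c$ and have different blocks. Such blocks have the same image under $H_\alpha$, and (11) follows.

Let $S_c=\{\omega\mid c_\omega\in H_\alpha(\Lambda_\omega)\}$. For $\omega\in S_c$ choose $z^c_\omega\in\Lambda_\omega$ with $H_\alpha(z^c_\omega)=c_\omega$. A codeword is determined by $M_0$ of its entries, so at most $(2/\lambda)^M$ codewords have $|S_c|\ge M_0$. By (11), each has probability at most $(\lambda/2)^{M+1}$. This proves (i).

The conclusion of (ii) can fail only if there are $\omega\in V$ and $z\in\Lambda_\omega$ with $z\ne a_\omega$ and $H_\alpha(z)=H_\alpha(a_\omega)$. Every such $z$ has mass at least $\lambda$, so this event has probability at most $\gamma_\alpha/\lambda\le\lambda$. $\square$

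We now define a random linear map from $\Pi$ to $\mathbb R^\nu$. For each $i\in[\nu]$ choose $\iota_i\in I$ and, for each $\omega\in\Omega$, a table $R_{i,\omega}:\mathbb F^B\to\Sigma$. All the $\iota_i$ and all the table entries are independent and uniform. Write $R_i(a)=(R_{i,\omega}(a_\omega))_\omega$, and define vectors in $\mathbb R^\nu$ by
$$\varphi_A(a)_i=f_{\iota_i,A}(R_i(a)),\qquad\varphi_A^S(a)_i=f_{\iota_i,A}^S(R_i(a)),\qquad\varphi^S=\sum_A\varphi_A^S.$$
The vector $\varphi_A^S(a)$ depends only on $S\cap V_A$ and on the blocks of $a$ in that set. Also, $\varphi^S(a)_i=X_{\iota_i}^S(R_i(a))$. The linear map is
$$x(\pi)=\sum_{A\in\mathcal A}\mathbb E_{a\sim\pi_{V_A}}\varphi_A(a).\tag{12}$$

Consider a sequence $(S_u,a^u)_{u\in[\nu]}$ with $S_u\subset V_A$ and $a^u\in(\mathbb F^B)^{V_A}$. We call it *separated* if $a^u_\omega\ne a^{u'}_\omega$ whenever $u\ne u'$ and $\omega\in V_A\setminus S_u$.

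**Lemma 9.** *With probability $1-o(1)$, both of the following statements hold.*

*(i) $\|\varphi^S(a)\|_1\le3\nu\eta$ for every $S$ with $|S|<M_0$ and every $a\in(\mathbb F^B)^S$.*

*(ii) For every $A\in\mathcal A$ and every separated sequence,*
$$\Big\|\frac1\nu\sum_{u=1}^\nu\big(\varphi_A(a^u)-\varphi_A^{S_u}(a^u)\big)\Big\|_1\le\frac{\nu\eta}{|\mathcal A|}.$$

**Proof.** There are $2^{O(N)}$ choices of an index $A$, a set $S$ and a vector $a$ of blocks.

For fixed $S$ and $a$ as in (i), the variables $|\varphi^S(a)_i|$ are independent and at most $F$. Their means are at most $\eta$, by Proposition 7(iii). By (3) and a union bound, with probability $1-o(1)$ all their sums are at most $2\nu\eta+O(NF)$. Since $\nu\eta\ge K^2F$, this proves (i).

The same argument applies to $(f_{\iota_i,A}^2)^S$, which is at most $F^2$ and has mean at most $v$. Since $\nu v=K^2F^2$, with probability $1-o(1)$ we have
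$$\sum_{i=1}^\nu(f_{\iota_i,A}^2)^S(R_i(a))\le3\nu v\qquad\text{for all }A,S,a.\tag{13}$$

Fix $A$, a separated sequence and $y\in\{-1,1\}^\nu$. Condition on all the $\iota_i$ and on the table entries $R_{i,\omega}(a^u_\omega)$ with $\omega\in S_u$. By separation, the entries $R_{i,\omega}(a^u_\omega)$ with $\omega\in V_A\setminus S_u$ occupy distinct table positions, none of which has been conditioned on. Therefore the $\nu^2$ variables
$$y_i\big(\varphi_A(a^u)-\varphi_A^{S_u}(a^u)\big)_i\qquad(i,u\in[\nu])$$
are conditionally independent, centered and bounded by $2F$.

The sum of their conditional variances is determined by the conditioned data, and it is at most $3\nu^2v$ when (13) holds. By (2), for any constant $C_1>0$, the probability that (13) holds and the sum of these variables exceeds
$$\nu\big(\sqrt{6C_1N\nu v}+2C_1NF\big)$$
is at most $e^{-C_1N\nu}$. There are $2^{O(N\nu)}$ choices of $A$, the sequence and $y$, so a union bound applies when $C_1$ is large.

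Since $F=\sqrt{\nu v}/K$, the norm in (ii) is $O(\sqrt{N\nu v})$. Finally,
$$|\mathcal A|\sqrt{\nu v}\le\nu K^{-1-\tau+3\varepsilon}=K^{-\varepsilon}\nu\eta,$$
and $N=K^{o(1)}$. This proves (ii). $\square$

**Proposition 10.** *Let $\mathcal X=\{x(\pi)\mid\pi\in\Pi,\ \|x(\pi)\|_\infty\le F\}$.*

*(i) If $\Phi$ is satisfiable, then $\mathcal X$ contains a point with $\|x\|_1\ge\nu$.*

*(ii) If $\Phi$ is unsatisfiable and the conclusions of Lemma 9 hold, then every $x\in\mathcal X$ satisfies $\|x\|_1\le\nu K^{-1-\tau+5\varepsilon}$.*

**Proof.** (i) Let $a$ encode a satisfying assignment, and let $\pi$ be the corresponding family of point masses. Then $x(\pi)_i=X_{\iota_i}(R_i(a))$, whose absolute value lies in $[1,F]$ by Proposition 7(i).

(ii) Fix $\pi\in\Pi$ and write $x(\pi)=x^1+x^2$, where
$$x^1=\sum_A\mathbb E_{a\sim\pi_{V_A}}\varphi_A^{S(a)}(a),\qquad x^2=\sum_A\mathbb E_{a\sim\pi_{V_A}}\big(\varphi_A(a)-\varphi_A^{S(a)}(a)\big).$$

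By Lemma 8(ii), the vector $x^1$ is within $\ell_1$ distance $2|\mathcal A|F\nu\lambda$ of $\mathbb E_{c\sim\pi_{\alpha,\emptyset}}\varphi^{S_c}(z^c)$. Lemmas 8(i) and 9(i) then give
$$\|x^1\|_1\le3\nu\eta+F\nu\lambda+2|\mathcal A|F\nu\lambda.$$

To bound $x^2$, we replace each expectation by an empirical mean, as in Maurey's method [18]. Fix $A$ and draw $a^1,\dots,a^\nu$ independently from $\pi_{V_A}$. Every value outside $\Lambda_\omega$ has mass less than $\lambda$. So the sequence $(S(a^u),a^u)_u$ fails to be separated with probability at most $\nu^2M\lambda$. By the convexity of the norm and Lemma 9(ii),
$$\|x^2\|_1\le\nu\eta+2|\mathcal A|F\nu^3M\lambda.$$

Since $|\mathcal A|F\le\nu$, $M\le\nu$ and $\lambda=\nu^{-5}$, we conclude that
$$\|x(\pi)\|_1\le4\nu\eta+5\le\nu K^{-1-\tau+5\varepsilon}.\qquad\square$$

## 6. Linear systems with two blocks

Recall that a strong Slater point of a system satisfies all its constraints with a common positive slack. A system having such a point is stably consistent.

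**Theorem 11.** *Assume rETH. Let $0<\theta\le1/5$, $\varepsilon_0>0$ and $c\ge0$. No randomized polynomial-time algorithm approximates $\rho_\infty$ within the factor*
$$n^{(1+\theta)/3-\varepsilon_0}(\log\langle\sigma\rangle)^c$$
*on the class of polyhedral couples with $\kappa\le n^\theta$. This remains true if the inputs are restricted to couples in which each block has a strong Slater point.*

**Proof.** Suppose that such an algorithm exists. The number $\tau_0=3\theta/(1-2\theta)$ lies in $(0,1]$ and satisfies
$$\frac{\tau_0}{3+2\tau_0}=\theta,\qquad\frac{1+\tau_0}{3+2\tau_0}=\frac{1+\theta}3.$$
Choose a rational $\tau>0$ slightly below $\tau_0$, and then a rational $\varepsilon\in(0,1/3]$, such that
$$\frac{\tau+2\varepsilon}{3+2\tau}<\theta,\qquad\frac{1+\tau-5\varepsilon}{3+2\tau}>\frac{1+\theta}3-\varepsilon_0.\tag{14}$$
The constant $\delta$ will be chosen last.

Given $\Phi$, construct the polytope $\mathcal X$ of Proposition 10. If it is empty, which linear programming detects, then $\Phi$ is unsatisfiable. Otherwise put
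$$\mathcal B=\operatorname{conv}\big(\mathcal X\cup(-\mathcal X)\cup\{\pm e_1,\dots,\pm e_\nu\}\big).$$
Its polar is
$$\mathcal B^\circ=\{a\in[-1,1]^\nu\mid h_{\mathcal X}(a)\le1,\ h_{\mathcal X}(-a)\le1\}.$$
By linear programming duality, $\mathcal B^\circ$ is the projection of a rational polyhedron whose description has size polynomial in that of $\mathcal X$. Use this polyhedron as the index set of both of the following systems in the $n=\nu+1$ variables $(x,s)$:
$$y_0=\{a'x+s\le-1,\ a\in\mathcal B^\circ\},\qquad z_0=\{a'x-s\le-1,\ a\in\mathcal B^\circ\}.$$
They have the strong Slater points $(0,-2)$ and $(0,2)$, respectively.

For $\sigma=(y_0,z_0)$, the set $P(\sigma)$ consists of the triples $(x,s,u)$ with $u\le0$ and $h_{\mathcal B^\circ}(x)+|s|+|u|\le1$. Thus
$$P(\sigma)=\operatorname{conv}\big((\mathcal B\times\{(0,0)\})\cup\{\pm e_{\nu+1},-e_{\nu+2}\}\big).$$
By Proposition 1, the intersection is stably empty, and
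$$\frac1{\rho_\infty}=\max\Big\{1,\max_{x\in\mathcal X}\|x\|_1\Big\},\qquad\frac1{\rho_1}\le F.$$
By (10), both $\langle\sigma\rangle$ and the time needed to construct $\sigma$ are at most
$$2^{C_0\delta N/\varepsilon+o(N)},\tag{15}$$
where $C_0$ is an absolute constant. In particular, $\log\langle\sigma\rangle=n^{o(1)}$.

If $\Phi$ is satisfiable, Proposition 10(i) gives $\rho_\infty\le1/\nu$. Hence $\kappa\le3F\le n^\theta$ for large $N$, by the first inequality in (14). By the second inequality, with probability at least $3/4$ the algorithm returns a number smaller than $K^{1+\tau-5\varepsilon}/\nu$.

If $\Phi$ is unsatisfiable, Lemma 9 and Proposition 10(ii) give $\rho_\infty\ge K^{1+\tau-5\varepsilon}/\nu$ with probability $1-o(1)$. So with probability at least $3/4-o(1)$ the algorithm returns at least this value.

We have thus decided satisfiability with bounded error, in time bounded by a fixed power of (15). That power does not depend on $\delta$. Taking $\delta$ small enough contradicts rETH. $\square$

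**Corollary 12.** *Assume rETH, and let $\varepsilon>0$. None of the following quantities can be approximated within the factor $n^{2/5-\varepsilon}$ in randomized polynomial time:*

*(i) the Chebyshev distance to ill-posedness of a polyhedral couple in $\mathbb R^n$ with stably empty intersection;*

*(ii) the maximum of the $\ell_1$ norm on, or the $\ell_1$ diameter of, a centrally symmetric polytope in $\mathbb R^n$ given as the projection of a rational polyhedron;*

*(iii) the side of the largest axis-parallel cube contained in a polytope given as in (ii).*

**Proof.** Part (i) follows from Theorem 11 with $\theta=1/5$. In its proof, $\mathcal B^\circ$ is the projection of a polyhedron of polynomial size, and by duality so is $\mathcal B$. The maximum of the $\ell_1$ norm on $\mathcal B$ is $1/\rho_\infty$, and the $\ell_1$ diameter of $\mathcal B$ is $2/\rho_\infty$. The largest axis-parallel cube in $\mathcal B^\circ$ has side $2\rho_\infty$. This gives (ii) and (iii). $\square$

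**Remark 2.** The couples constructed above satisfy $\log\langle\sigma\rangle=O(\log^4n)$, so the logarithmic factor in Theorem 4 is polylogarithmic in $n$ on them. The dimension of their index sets is much larger than $n$. Listing the vertices of $\mathcal B^\circ$ could take far more space than $\langle\sigma\rangle$, which is why the proof does not cover finite systems given constraint by constraint.

**Remark 3.** The essential use of $\theta\le1/5$, that is, of $\tau\le1$, is to absorb the term $p^2$ in (8). The order $k^{-2}$ of this term cannot be improved for our construction. Indeed, two sets $E_{l,\chi}$ with different values of $l$ cover $E$, so the union of two suitable sets $V_{j,a}$ determines $X_\iota$ for a fraction $k^{-2}$ of the indices $\iota$. We do not know whether the exponent $(1+\theta)/3$ of Theorem 4 remains optimal for $1/5<\theta\le1/2$.
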